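# An Almost Exact Trade-off for Continual Counting with Expiring Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under gradual privacy expiration, the privacy loss allowed for a stream item grows with its age according to a function $g$. We ask how accurately one can count in this model. For *every* $g$, we give a mechanism whose root mean-squared error under $\rho$-concentrated differential privacy is $(\Gamma_g(T)/\pi+O(1))/\sqrt{2\rho}$, where $\Gamma_g(T)$ is read off a convex hull. No factorization mechanism does better, apart from the $O(1)$ term. The noise is shaped by the square root of a decaying-sum matrix, a construction of Henzinger, Upadhyay and Upadhyay, with decay determined by $g$.

We also prove lower bounds for arbitrary algorithms on bit streams. Up to an explicit additive term, they match our leading constant. They also locate a sharp transition where the privacy loss reaches the natural logarithm of the age. In particular, under pure $\varepsilon$-differential privacy, the mean-squared error can be kept bounded if and only if $\sum_n e^{-\varepsilon g(n)}<\infty$.

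## 1 Introduction

A counter that runs for years can treat old records differently from new ones in two ways. It can give them less *weight*, which leads to decaying sums. It can also give them less *protection*, which is reasonable when a visit or purchase becomes less sensitive with time. Bolot et al. [3] proposed both relaxations of continual counting [5, 6]. This paper concerns the second, now called *gradual privacy expiration*.

The best known results are due to Andersson et al. [1]. They gave a pure differentially private counter whose privacy loss is polylogarithmic in the age, along with a lower bound on the maximum error. Three questions remained.

1. What is the best error for a given expiration function? The known algorithms cover special families of functions, use Laplace noise, and have no optimality guarantee for their constants.
2. What is the right lower bound when privacy expires slowly? The known bound never exceeds $O(\log(T)/\varepsilon)$, and it does not constrain the error at a typical time step.
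3. How fast must privacy expire for the error per step to stop growing?

We address these questions for the mean-squared error. Our starting point is the work of Henzinger, Upadhyay and Upadhyay [12], who factor the matrix of a decaying sum by taking the square root of its symbol. They do not consider expiration. We show that their square root, for a suitable decay, is the right noise for the *undecayed* count when privacy expires.

### 1.1 Main Result

Logarithms are natural, $H_n=\sum_{i\le n}1/i$, and $H_0=0$. An item that arrives at time $j$ has *age* $t-j+1$ at time $t$. An *expiration function* is a non-decreasing $g:\mathbb N_+\to[1,\infty)$ with $g(1)=1$.

**Definition 1.** A function $w:\{1,\dots,T\}\to(0,\infty)$ is *feasible* if
$$\sum_{n\le d}\frac1{n\,w(n)}\le g(d)^2\qquad\text{for all }d\le T .$$
Let $\Gamma_g(T)^2$ be the minimum of $\sum_{n\le T}w(n)/n$ over feasible $w$.

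Lemma 9 obtains the minimizer $w_*$ from the lower convex hull of the origin and the points $(H_n,g(n)^2)$.

**Factorization norms with expiration.** Let $M_f$ be the $T\times T$ lower-triangular matrix with $M_f[t,j]=f(t-j+1)$. Let $A$ be the counting matrix, which is the case $f\equiv1$. A factorization $A=LR$ into lower-triangular $T\times T$ matrices *respects* $g$ if
$$\sum_{i=j}^{t}R[i,j]^2\le g(t-j+1)^2\qquad\text{for all }j\le t\le T .$$
Over such factorizations, let $\gamma_{2,g}(A)$ be the infimum of the largest row norm $\|L\|_{2\to\infty}$, and let $\gamma_{F,g}(A)$ be the infimum of $\|L\|_F$.

**Theorem 2 (Bounds on the factorization norms).** For every expiration function $g$ and every $T$,
$$\frac{\Gamma_g(T)}\pi-\frac1{2\pi}\le\frac{\gamma_{F,g}(A)}{\sqrt T}\le\gamma_{2,g}(A)\le\frac{\Gamma_g(T)}\pi+O(1).$$
The $O(1)$ term is an absolute constant. The upper bound is attained by $L=\pi^{-1/2}M_f^{1/2}$ for an explicit decreasing function $f$.

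The quantity $\Gamma_g(T)$ is easy to estimate.

**Theorem 3.** For every $g$ and $T$, we have $H_T/g(T)\le\Gamma_g(T)\le H_T$ and
$$\frac16\sum_{n\le T}\frac{H_n}{n\,g(n)^2}\le\Gamma_g(T)^2\le2\sum_{n\le T}\frac{H_n}{n\,g(n)^2}.$$
For $g(n)=H_n^\lambda$ with fixed $\lambda\ge0$,
$$\Gamma_g(T)^2=\begin{cases}H_T^{2-2\lambda}&\lambda\le1/2,\\[2pt] \dfrac{H_T^{2-2\lambda}}{4\lambda(1-\lambda)}+O(1)&1/2<\lambda<1,\\[6pt] \frac12\log H_T+O(1)&\lambda=1,\\[2pt] O(1)&\lambda>1.\end{cases}$$

### 1.2 Applications in Differential Privacy

A counting algorithm $\mathsf M$ reads a stream $x\in[0,1]^T$, fixed in advance, and estimates $(Ax)_t$ at each time $t$. We write $\mathsf M(x)_{\le t}$ for its first $t$ outputs. Its mean-squared error is
$$\mathsf{err}(\mathsf M,T)=\sup_x\frac1T\,\mathbf E\|\mathsf M(x)-Ax\|_2^2 .$$
An algorithm *for bit streams* needs to be private and accurate only on $\{0,1\}^T$.

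**Definition 4 (Privacy with expiration).** Let $x,x'$ range over streams that differ only at time $j$, and let $t\ge j$. Write $P$ and $P'$ for the laws of $\mathsf M(x)_{\le t}$ and $\mathsf M(x')_{\le t}$.

- $\mathsf M$ is *$\varepsilon$-DP with expiration $g$* if always $P\le e^{\varepsilon g(t-j+1)}P'$.
- $\mathsf M$ is *$\rho$-zCDP with expiration $g$* if the Rényi divergences always satisfy $\mathrm D_\alpha(P\|P')\le\alpha\rho\,g(t-j+1)^2$ for all $\alpha>1$.

The *loss at age $n$* is $\mathcal K(n)=\varepsilon g(n)$ in the first case and $\mathcal K(n)=\rho g(n)^2$ in the second.

The first notion is that of [1, 3], with ages counted from one. The second is its analogue for zero-concentrated differential privacy [4].

> **Algorithm 1: Counting with expiration function $g$**
>
> 1. Compute $w_*$ by Lemma 9. Set $\phi_0=0$ and, for $1\le d\le T$,
> $$\phi_d=\frac{1/w_*(d)+110\,d\,\phi_{d-1}}{1+110\,d},\qquad w(d)=\frac1{\phi_d}.$$
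> 2. With $w(T+1)=0$, set $f(n)=\sum_{m\le T}\big(w(m)-w(m+1)\big)(1+n/m)^{-1/2}$.
> 3. Compute $L=\pi^{-1/2}M_f^{1/2}$ from the square root of the power series $\sum_{n\ge0}f(n+1)x^n$.
> 4. Draw $z\sim\mathcal N(0,I/(2\rho))$. At time $t$, output $\sum_{j\le t}x_j+(Lz)_t$.

**Theorem 5.** Algorithm 1 uses $O(T^2)$ arithmetic operations and is $\rho$-zCDP with expiration $g$. At every time step, its error is a centered Gaussian with standard deviation at most
$$\sigma=\frac1{\sqrt{2\rho}}\left(\frac{\Gamma_g(T)}\pi+O(1)\right).$$
Consequently $\mathsf{err}\le\sigma^2$, and the expected maximum error is at most $\sigma\sqrt{2\log(2T)}$.

Theorem 2 rules out better factorizations. The next result covers all algorithms, including biased and data-dependent ones, and it allows the privacy loss to be much larger than one.

**Theorem 6.** For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For all $g,\rho,T$, every algorithm for bit streams that is $\rho$-zCDP with expiration $g$ satisfies
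$$\sqrt{\mathsf{err}(\mathsf M,T)}\ge(1-\eta)\frac{\Gamma_g(T)}{\pi\sqrt{2\rho}}-C_\eta\left(\sqrt{\log T}+\frac{\log(2+1/\rho)}{\sqrt\rho}\right).$$

Since $\Gamma_g(T)\ge H_T/g(T)$, Algorithm 1 is therefore optimal up to a factor $1+o(1)$ whenever
$$\mathcal K(T)=o(\log T)\qquad\text{and}\qquad\log(2+1/\rho)=o(\Gamma_g(T)).$$
For example, this holds for $g(n)=H_n^\lambda$ and every $\lambda<1$ when the final loss $\mathcal K(T)$ is held fixed.

Some restriction on $\mathcal K(T)$ is necessary. Once the loss reaches the logarithm of the age, an algorithm can exploit the fact that its inputs are integers.

**Theorem 7 (A sharp transition).** Consider bit streams. Parts 1 and 2 hold for both privacy notions.

1. Some algorithm has $\mathsf{err}\le\sum_{n\le T}\big(4\sinh^2(\mathcal K(n)/2)\big)^{-1}$.
2. For each $\beta\in(0,1)$ there are $c_\beta,T_\beta>0$ such that, if $T\ge T_\beta$ and $\mathcal K(T)\le\beta\log T$, then every algorithm has $\mathsf{err}\ge c_\beta\log T$.
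3. Fix $\varepsilon$ and $g$. The optimal error under $\varepsilon$-DP with expiration $g$ is bounded in $T$ if and only if $\sum_{n\ge1}e^{-\varepsilon g(n)}<\infty$.

**Corollary 8.** Fix $c,\mu>0$ and let the loss at age $n$ be $\mathcal K(n)=cH_n^\mu$. As $T\to\infty$, the optimal mean-squared error on bit streams is as follows.

| | zCDP | pure DP |
|---|---|---|
| $\mu<1$ | $(1+o(1))\dfrac{\log^{2-\mu}T}{2\pi^2c}$ | $\Theta(\log^{3-2\mu}T)$ |
| $\mu=1$ and $c<1$ | $\Theta(\log T)$ | $\Theta(\log T)$ |
| $\mu=1$ and $c>1$, or $\mu>1$ | $O(1)$ | $O(1)$ |

We do not determine the leading constant for arbitrary algorithms when $\mathcal K(T)$ has order $\log T$. We also do not prove a matching lower bound for the maximum error, and we have not optimized the additive constant in Theorem 2.

**Comparison with prior work.**

(A) For $g\equiv1$, the leading term $\log(T)/\pi$ in Theorem 2 is known [8, 11], and sharper additive constants appear in [9, 10]. Jacobsen and Fawaz [13] perturb the symbol $(1-x)^{-1/2}$ by logarithmic factors to handle unbounded streams without expiration. To our knowledge, no matching bounds were known for general $g$.

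(B) For pure DP, Andersson et al. [1] show that maximum error $C$ requires $C\,g(2C)=\Omega(\log(T)/\varepsilon)$. Section 4 compares their algorithm with our bounds.

(C) Several ingredients come from elsewhere. The noise matrix $M_f^{1/2}$ is from [12]. The test statistics in Theorem 2 are weighted versions of the Hilbert kernel used by Kwapień and Pełczyński [15]. Averaging over inputs to remove data dependence goes back to [2, 7], and mutual-information lower bounds for zCDP to [4]. Theorem 7(1) is a direct application of gradual release [14, 17]. Its converse resembles the comparison of energy and entropy for the inverse-square Ising chain [16].

## 2 Useful Preliminaries and Results

### 2.1 Differential privacy

Gaussians with covariance $\sigma^2I$ whose means differ by $u$ have Rényi divergence $\alpha\|u\|^2/(2\sigma^2)$. Also, $\mathrm{KL}\le\mathrm D_\alpha\le\mathrm D_\infty$. Hence both parts of Definition 4 imply
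$$\mathrm{KL}\big(\mathsf M(x)_{\le t}\,\|\,\mathsf M(x')_{\le t}\big)\le\mathcal K(t-j+1).\tag{1}$$
We use the chain rule, convexity and data processing for $\mathrm{KL}$, and the bound $\mathrm{KL}\le\chi^2$. We also use the Donsker–Varadhan inequality: for bounded $F$,
$$\mathrm{KL}(P\|P')\ge\mathbf E_PF-\log\mathbf E_{P'}e^F.\tag{2}$$

### 2.2 Toeplitz matrices

Lower-triangular Toeplitz matrices multiply like their symbols modulo $x^T$. The symbol of $A$ is $1/(1-x)$.

Write $(1-x)^{-1/2}=\sum_nc_nx^n$. The coefficients $c_n=\binom{2n}n4^{-n}$ decrease, and for $d\ge1$ they satisfy $c_d\le1/\sqrt{\pi d}$ and $\sum_{n<d}c_n=2dc_d$.

If $u_n$ is non-increasing and tends to zero, summation by parts gives
$$\Big|\sum_{n\ge N}u_ne^{\mathrm in\theta}\Big|\le\frac{u_N}{\sin(\theta/2)}\qquad(0<\theta\le\pi).\tag{3}$$

### 2.3 The optimal weights

From now on $\Gamma=\Gamma_g(T)$. Let $\Phi$ be the greatest convex function on $[0,H_T]$ with $\Phi(0)=0$ and $\Phi(H_n)\le g(n)^2$ for $1\le n\le T$. Let $1/w_*(n)$ be its slope on $[H_{n-1},H_n]$. Put $w_*(T+1)=0$ and
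$$\nu_d=w_*(d)^2-w_*(d+1)^2 .$$

**Lemma 9.** The function $w_*$ is non-increasing and feasible. Moreover,
$$\Gamma^2=\sum_{n\le T}\frac{w_*(n)}n=\sum_{d\le T}\nu_d\,g(d)^2\qquad\text{and}\qquad w_*(1)\le\Gamma .$$

*Proof.* The slopes of $\Phi$ are positive and non-decreasing, and $\sum_{n\le d}1/(nw_*(n))=\Phi(H_d)$. This proves the first assertion.

If $\nu_d>0$, then $H_d$ is a breakpoint or the right endpoint, so $\Phi(H_d)=g(d)^2$. Since $\sum_{d\ge n}\nu_d=w_*(n)^2$, the two displayed sums have a common value $V$. For any feasible $w$,
$$V\ge\sum_d\nu_d\sum_{n\le d}\frac1{nw(n)}=\sum_n\frac{w_*(n)^2}{nw(n)}\ge2V-\sum_n\frac{w(n)}n .$$
Hence $V=\Gamma^2$.

Finally, let the first linear piece of $\Phi$ end at $H_d$. Then $H_d/w_*(1)=g(d)^2\ge1$, so $\Gamma^2\ge w_*(1)H_d\ge w_*(1)^2$. ∎

### 2.4 Window differences

Extend vectors $y\in\mathbb R^T$ by zero to $\mathbb Z$. For $a\ge1$, define
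$$D_{a,j}(y)=\frac1a\left(\sum_{t=j}^{j+a-1}y_t-\sum_{t=j-a}^{j-1}y_t\right).$$
Let $s_i$ be the $i$-th column of $A$, a unit step at time $i$. Its window differences form a tent:
$$D_{a,j}(s_i)=\big(1-|i-j|/a\big)_+\qquad\text{if }j+a-1\le T.\tag{4}$$

**Lemma 10.** Suppose a finitely supported array $\omega_{k,a}\ge0$ satisfies $\sum_k\omega_{k,a}^2\le1$ for each $a$. Then
$$\sum_k\sum_{j\in\mathbb Z}\Big(\sum_a\frac{\omega_{k,a}}aD_{a,j}(y)\Big)^2\le\pi^2\|y\|^2 .$$
In addition, $\sum_{k\ge0}\sum_{j\in\mathbb Z}D_{2^k,j}(y)^2=O(\|y\|^2)$.

*Proof.* The map $y\mapsto(D_{a,j}(y))_j$ has Fourier multiplier $\mathrm ie^{-\mathrm i\theta/2}\kappa_a(\theta)$ on $(0,2\pi)$, where
$$\kappa_a(\theta)=\frac{1-\cos a\theta}{a\sin(\theta/2)}\ge0,\qquad\sum_{a\ge1}\frac{\kappa_a(\theta)}a=\frac{\theta(2\pi-\theta)}{4\sin(\theta/2)}\le\pi .$$
The last step uses $\sin u\ge u(\pi-u)/\pi$ on $[0,\pi]$. By Minkowski's inequality, $\sum_k(\sum_a\omega_{k,a}\kappa_a/a)^2\le\pi^2$. Parseval's identity gives the first claim.

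For $\theta\le\pi$ we have $\kappa_a(\theta)\le2\pi\min\{a\theta,1/(a\theta)\}$, and $\kappa_a$ is symmetric about $\pi$. Thus $\sum_k\kappa_{2^k}^2=O(1)$, which gives the second claim. ∎

## 3 Proofs of Results in Sections 1.1 and 1.2

### 3.1 Proof of Theorem 2

The middle inequality is immediate.

**Lower bound.** Let $A=LR$ respect $g$. For $1\le d,j\le T$, consider the row vector
$$h_{d,j}=\sum_{a\le d}\frac{D_{a,j}}{a\,w_*(a)} .$$
It is supported on times up to $j+d-1$. So is $h_{d,j}L$, because $L$ is lower-triangular. Since $s_j$ is $L$ times the $j$-th column of $R$,
$$h_{d,j}(s_j)\le g(d)\,\|h_{d,j}L\| .$$
Multiply by $\nu_d/T$ and sum over $d$ and $j$.

We have $D_{a,j}(s_j)=\min\{1,(T-j+1)/a\}$, whose average over $j$ is $1-(a-1)/(2T)$. The left side therefore becomes
$$\sum_{a\le T}\frac{w_*(a)}a\Big(1-\frac{a-1}{2T}\Big)\ge\Gamma^2-\frac{w_*(1)}2\ge\Gamma^2-\frac\Gamma2 .$$

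For the right side, apply Lemma 10 to each column of $L$, with $\omega_{d,a}=\sqrt{\nu_d}\,\mathbf 1[a\le d]/w_*(a)$. Together with Cauchy–Schwarz and Lemma 9, this bounds it by
$$\Big(\sum_d\nu_dg(d)^2\Big)^{1/2}\Big(\frac1T\sum_{d,j}\nu_d\|h_{d,j}L\|^2\Big)^{1/2}\le\Gamma\,\frac{\pi\|L\|_F}{\sqrt T}.$$
Dividing by $\pi\Gamma$ proves the lower bound.

**Upper bound.** We must control both the square root of the symbol and every prefix of the complementary factor.

**Lemma 11.** Let $f:\mathbb N_+\to(0,\infty)$. Suppose that $p_n=f(n)-f(n+1)$ is non-negative and non-increasing, and that $np_n\le f(n)/2$. Define
$$\ell(x)=\Big(\sum_{n\ge0}f(n+1)x^n\Big)^{1/2},\qquad r(x)=\frac1{(1-x)\ell(x)} .$$
For every $d\ge1$, their coefficients satisfy
$$\sum_{n<d}\ell_n^2\le\frac1\pi\sum_{n\le d}\frac{f(n)}n+33f(1),\qquad\sum_{n<d}r_n^2\le\frac1\pi\sum_{n\le d}\frac1{nf(n)}+\frac{17}{f(d)} .$$

*Proof.* Set
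$$P(x)=f(d)+\sum_{1\le n<d}p_n(1-x^n),\qquad Q(x)=\sum_{n<d}c_nx^n .$$
On the closed unit disc, $\operatorname{Re}P\ge f(d)>0$ and $|P|\le2f(1)$. Modulo $x^d$ we have $P\equiv(1-x)\ell^2$, so $\ell\equiv QP^{1/2}$ and $r\equiv QP^{-1/2}$.

Let $\mathfrak m$ be the measure $\pi^{-1}|Q(e^{\mathrm i\theta})|^2\,d\theta$ on $(0,\pi)$. By Parseval's identity,
$$\sum_{n<d}\ell_n^2\le\int|P|\,d\mathfrak m,\qquad\sum_{n<d}r_n^2\le\int|P|^{-1}\,d\mathfrak m .$$

*The measure.* For $2\le N\le d$, let $E_N=[\pi/N,\pi/(N-1))$. On $E_N$ we have $1/\sin(\theta/2)\le N$. Applying (3) to the tail of $\sum c_nx^n$ gives
$$|Q|^2\le\Big(\big(2\sin(\theta/2)\big)^{-1/2}+\frac N{\sqrt d}\Big)^2\le\frac1\theta+1+\frac{3N^{3/2}}{\sqrt d}.$$
Consequently,
$$\mathfrak m(E_N)\le\frac1{\pi N}+\frac{1+1/\pi}{N(N-1)}+\frac6{\sqrt{Nd}} .$$
The remaining arc $(0,\pi/d)$ has mass at most $4/\pi$, since $|Q|\le2dc_d$. So all contributions other than the terms $1/(\pi N)$ have total mass at most $15$. They add at most $30f(1)$ and $15/f(d)$ to the two integrals.

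*The integrands.* On $E_N$, write
$$P=f(N)+\sum_{n<N}p_n(1-e^{\mathrm in\theta})-\sum_{N\le n<d}p_ne^{\mathrm in\theta}.$$
The first sum has non-negative real part, and (3) bounds the second by $Np_N$. Since $\theta\le2\pi/N$,
$$f(N)-Np_N\le|P|\le f(N)+Np_N+\frac{2\pi}N\sum_{n<N}np_n .$$
Sum the upper estimate with weights $1/(\pi N)$. Its last two terms contribute at most $(1/\pi+2)f(1)$, which proves the first inequality.

For the second, the assumption $Np_N\le f(N)/2$ gives
$$\frac1{|P|}\le\frac1{f(N)}+\frac{2Np_N}{f(N)^2}.$$
Now $p_N/f(N)^2\le1/f(N+1)-1/f(N)$ for $N<d$, and $p_d/f(d)^2\le1/f(d)$. The last term therefore contributes at most $4/(\pi f(d))$. ∎

The function $w_*$ may have jumps. Step 2 of Algorithm 1 removes them.

**Lemma 12.** Let $w:\{1,\dots,T\}\to(0,\infty)$ be non-increasing, and define $f$ by Step 2. Then $f$ satisfies the hypotheses of Lemma 11, $f(1)\le w(1)$, and $f(n)\ge w(n)/2$ for $n\le T$. Moreover, for $d\le T$,
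$$\sum_{n\le T}\frac{f(n)}n\le\sum_{n\le T}\frac{w(n)}n+2w(1),\qquad\sum_{n\le d}\frac1{nf(n)}\le\sum_{n\le d}\frac1{nw(n)}+\frac2{w(d)} .$$

*Proof.* Put $q_m=w(m)-w(m+1)$. Each function $u(n)=(1+n/m)^{-1/2}$ is at most one, decreasing and convex, and satisfies $-nu'(n)\le u(n)/2$. This gives the hypotheses of Lemma 11 and $f(1)\le w(1)$.

Next, $\sum_{n\ge1}u(n)/n\le H_m+2$ and $\sum_mq_mH_m=\sum_nw(n)/n$. These give the first inequality.

Let $\delta(n)=\sum_{m\ge n}q_mn/m$, which is at most $w(n)$. Since $u(n)\ge1-n/(2m)$, we have $f\ge w-\delta/2\ge w/2$. Hence $1/f\le1/w+\delta/w^2$. Exchanging the order of summation gives
$$\sum_{n\le d}\frac{\delta(n)}{nw(n)^2}\le\sum_m\frac{q_m}{\max\{w(m),w(d)\}^2}\le\int_0^\infty\frac{dy}{\max\{y,w(d)\}^2}=\frac2{w(d)} .\qquad∎$$

It remains to absorb the terms of order $1/w(d)$. This is the purpose of Step 1.

Write $\phi_d^*=1/w_*(d)$. Each $\phi_d$ is a convex combination of $\phi_{d-1}$ and $\phi^*_d$, so induction gives $\phi_{d-1}\le\phi_d\le\phi_d^*$. Thus $w$ is non-increasing, and $w(1)=111w_*(1)$. The recursion can be rewritten as
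$$\frac{\phi_d}d+110(\phi_d-\phi_{d-1})=\frac{\phi_d^*}d.\tag{5}$$
Combine Lemmas 11 and 12, use $2+34\pi<110$, and sum (5). This gives
$$\pi\sum_{n<d}r_n^2\le\sum_{n\le d}\frac1{nw(n)}+\frac{110}{w(d)}=\sum_{n\le d}\frac1{nw_*(n)}\le g(d)^2 .$$
The matrices $L$ and $R$ with symbols $\ell/\sqrt\pi$ and $\sqrt\pi\,r$ therefore form a factorization of $A$ that respects $g$.

For $d\ge2$, equation (5) also gives
$$\frac{w(d)-w_*(d)}d=110\,\frac{\phi_d-\phi_{d-1}}{\phi_d\phi_d^*}\le110\big(w(d-1)-w(d)\big).$$
These terms telescope, so $\sum_nw(n)/n\le\Gamma^2+O(w_*(1))$. By Lemmas 9, 11 and 12,
$$\pi^2\|L\|_{2\to\infty}^2=\pi\sum_{n<T}\ell_n^2\le\Gamma^2+O(\Gamma).$$
Taking square roots completes the proof. ∎

### 3.2 Proof of Theorem 3

The constant function $w=H_T$ is feasible, so $\Gamma\le H_T$. Cauchy–Schwarz and the constraint at $d=T$ give $\Gamma\ge H_T/g(T)$.

Below we use $H_n^2-H_{n-1}^2\le2H_n/n$. On a maximal linear piece $[H_c,H_d]$ of $\Phi$, the slope is at least $g(d)^2/H_d$. The contribution of this piece to $\Gamma^2$ is therefore at most
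$$\frac{(H_d-H_c)H_d}{g(d)^2}\le\frac{H_d^2-H_c^2}{g(d)^2}\le2\sum_{c<n\le d}\frac{H_n}{ng(n)^2}.$$

In the other direction, Cauchy–Schwarz gives
$$\frac{H_d^4}4\le\Big(\sum_{n\le d}\frac{H_n}n\Big)^2\le g(d)^2\sum_{n\le d}\frac{w_*(n)H_n^2}n .$$
Multiply by $4/(dH_d^3g(d)^2)$ and sum over $d$. Since $\sum_{d\ge n}1/(dH_d^3)\le3/(2H_n^2)$, we obtain $\sum_dH_d/(dg(d)^2)\le6\Gamma^2$.

Now let $g(n)=H_n^\lambda$. If $\lambda\le1/2$, the constant function $w=H_T^{1-2\lambda}$ is feasible and attains the lower bound $H_T/g(T)$. If $\lambda>1/2$, all the points $(H_n,H_n^{2\lambda})$ lie on the graph of $\Phi$. By the mean value theorem, for $n\ge2$,
$$\frac{w_*(n)}n=\int_{H_{n-1}}^{H_n}\frac{u^{1-2\lambda}}{2\lambda}\,du+O(n^{-2}).$$
Summing over $n$ gives the remaining cases. ∎

### 3.3 Proof of Theorem 5

The output is $L(Rx+z)$. Its first $t$ coordinates depend only on the first $t$ coordinates of $Rx+z$. Changing $x_j$ moves the mean of those coordinates by at most $g(t-j+1)$ in Euclidean norm. The Gaussian formula of Section 2.1 gives the privacy claim.

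Theorem 2 bounds the standard deviation, and the usual bound for a maximum of Gaussians gives the last claim. Each step of the algorithm takes $O(T^2)$ operations, with the square root computed one coefficient at a time. ∎

### 3.4 Proof of Theorem 6

We hide one extra item at a random time and try to locate it, one scale after another. A scale at which the error is small reveals information about the location. Privacy limits the total information available at each age.

**Lemma 13.** Let $B\ge b$ be integers with $m=\log b\ge10$. Put $n_k=Bb^k$, and suppose that the largest $K$ with $n_K\le T/m$ is at least one. Let $\mathsf M$ be an algorithm for bit streams that has finite error and satisfies (1). Then there are numbers $v_k,\mathcal I_k\ge0$, for $1\le k\le K$, such that:

- (a) $\sum_kv_k\le\pi^2\,\mathsf{err}(\mathsf M,T)/(1-2/m)$;
- (b) $\mathcal I_1+\dots+\mathcal I_k\le\mathcal K(2n_k)+O(1/B)$;
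- (c) $\mathcal I_k\ge(1-O(1/m))\,\dfrac{m^2}{2(v_k+m^5)}$;
- (d) if $v_k\le1/b$, then $\mathcal I_k\ge m-6$.

All implied constants are absolute.

*Proof.* Let $T'$ be the largest multiple of $n_K$ with $T'+n_K\le T$. Then $T'\ge(1-2/m)T$.

Draw $x$ uniformly from $\{0,1\}^T$ and put $e=\mathsf M(x)-Ax$. Independently draw $J$ uniformly from $\{1,\dots,T'\}$. For $0\le k\le K$, partition this range into consecutive blocks of length $n_k$, and let $I_k$ be the block containing $J$.

Choose $i$ uniformly among the ones of $x$ in $I_0$, and let $x^-$ be $x$ with that bit set to zero. With probability $2^{-B}\le1/b$ there is no such bit. In that case set $x^-=x$ and say that the experiment *fails*. Define
$$Z=\mathsf M(x)-Ax^-=e+s,$$
where $s=s_i$, or $s=0$ on failure. Let $Z^{(k)}$ be the restriction of $Z$ to times up to $\max I_k+n_k$. Finally, set
$$\mathcal I_k=\mathrm I(I_{k-1};Z^{(k)}\mid I_k),\qquad h_{k,j}=\sum_{n_{k-1}<a\le n_k}\frac{D_{a,j}}a,\qquad v_k=\mathbf E\,h_{k,J}(e)^2,$$
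where $\mathrm I$ denotes mutual information.

*Part (a).* Apply Lemma 10 with $\omega_{k,a}=\mathbf 1[n_{k-1}<a\le n_k]$.

*Part (b).* Condition on $I_0$. At a string with $q$ ones in $I_0$, the density of $x^-$ relative to the uniform law is $(B-q)/(q+1)+\mathbf 1[q=0]$. So, with $N\sim\mathrm{Bin}(B,1/2)$, its $\chi^2$-divergence from the uniform law is
$$(B+1)\,\mathbf E\big[N^{-1};N\ge1\big]-2+O(B2^{-B})=O(1/B).$$
Here we used $\frac1N\le\frac1{N+1}+\frac3{(N+1)(N+2)}$, whose right side has mean at most $\frac2{B+1}+\frac{12}{(B+1)(B+2)}$.

Let $t=\max I_k+n_k$. The changed item has age at most $2n_k$ at time $t$. By the chain rule, convexity and (1), the law of $(x^-,\mathsf M(x)_{\le t})$ has $\mathrm{KL}$-divergence at most $\mathcal K(2n_k)+O(1/B)$ from the law of $(x,\mathsf M(x)_{\le t})$.

By data processing, the same bound holds for $Z^{(k)}$ relative to $e_{\le t}$. The law of $e_{\le t}$ depends on $I_0$ only through $I_k$. Therefore
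$$\mathrm I(I_0;Z^{(k)}\mid I_k)\le\mathcal K(2n_k)+O(1/B).$$
The left side equals $\sum_{k'=1}^k\mathrm I(I_{k'-1};Z^{(k)}\mid I_{k'})$, which is at least $\sum_{k'=1}^k\mathcal I_{k'}$.

*Reduction to one statistic.* Fix $k$. Using fresh randomness, draw $J'$ uniformly from $I_{k-1}$ and $J''$ uniformly from $I_k$. Splitting $Z=e+s$, write
$$h_{k,J'}(Z)=X'+U',\qquad h_{k,J''}(Z)=X''+U''.$$
Both statistics use only $Z^{(k)}$. Resampling $I_{k-1}$ independently inside $I_k$ turns the first into the second. Data processing therefore gives
$$\mathcal I_k\ge\mathrm{KL}(X'+U'\,\|\,X''+U'').$$

Each of $J'$ and $J''$ is uniform on $\{1,\dots,T'\}$ and independent of $e$. So $X'$ and $X''$ have the same law, with second moment $v_k$. Equation (4) gives four facts about $U'$ and $U''$.

- Both lie in $[0,m]$.
- Unless the experiment fails, $U'\ge\sum_{n_{k-1}<a\le n_k}(1/a-n_{k-1}/a^2)\ge m-2$.
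- We have $\mathbf EU''\le1$, because the tent in (4) sums to $a$ over $j$.
- The event $U''\ge m-4$ forces $|i-J''|\le\exp(4)\,n_{k-1}$, so it has probability at most $111/b$.

*Part (c).* Put $u=v_k+m^5$, $S=\sqrt{mu}$ and $\theta=m/u$. Then $S\ge m^3$ and $\theta S\le1/m$. Let $\tau$ clip its argument to $[-S,S]$.

Chebyshev's inequality gives $\Pr[|X'|>S-m]\le4/m$. Since $\tau$ is non-decreasing and $1$-Lipschitz, and $\mathbf E\tau(X')=\mathbf E\tau(X'')$,
$$\mathbf E\tau(X'+U')-\mathbf E\tau(X''+U'')\ge(m-2)\Big(1-\frac4m-\frac1b\Big)-1\ge m-8 .$$
Also, $\operatorname{Var}\tau(X''+U'')\le(\sqrt{v_k}+m)^2\le(1+1/m)u$.

A centered variable $Y$ with $|Y|\le2S$ satisfies $\log\mathbf E\exp(\theta Y)\le\frac12\theta^2\exp(2\theta S)\,\mathbf EY^2$. Applying (2) with $F=\theta\tau$ gives
$$\mathcal I_k\ge\theta(m-8)-\frac{\theta^2}2\exp(2/m)(1+1/m)u=(1-O(1/m))\frac{m^2}{2u}.$$

*Part (d).* If $v_k\le1/b$, then
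$$\Pr[X'+U'\ge m-3]\ge1-2/b,\qquad\Pr[X''+U''\ge m-3]\le112/b .$$
Applying (2) with $F(y)=m\,\mathbf 1[y\ge m-3]$ gives $\mathcal I_k\ge m-1-\log113\ge m-6$. ∎

We now prove Theorem 6. Take $b$ large in terms of $\eta$, and let $B=\lceil b(1+1/\rho)\rceil$. If $n_1>T/m$, then $\Gamma\le H_T=O(\log B)$ and the theorem is trivial. Otherwise, put $u_k=v_k+m^5$. Since $1/B\le\rho/b$ and $g\ge1$, parts (b) and (c) give a number $c=1+O(1/m)$ with
$$\sum_{k'\le k}\frac{m^2}{u_{k'}}\le2c\rho\,g(2n_k)^2\qquad(1\le k\le K).\tag{6}$$

We turn (6) into a feasible function. For $1\le k\le K$ and $n\le T$ with $2n_k<n\le2n_{k+1}$, set $w_1(n)=2c\rho u_k/m$. The sum of $1/n$ over each such range is at most $m$. By (6), $w_1$ satisfies the constraints of Definition 1 when the sums are restricted to its domain. Its cost is at most $V_1=2c\rho\sum_ku_k$.

The remaining $n\le T$ satisfy $n\le2n_1$ or $n>2T/m$. Let $h$ be the sum of their reciprocals, so $h=O(\log B)$. On these $n$, the constant function $w_2=h$ satisfies the constraints and has cost $h^2$.

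For $\vartheta\in(0,1)$, the function equal to $w_1/\vartheta$ on the first set and $w_2/(1-\vartheta)$ on the second is feasible. Optimizing over $\vartheta$ gives $\Gamma\le\sqrt{V_1}+h$. By (a) and $Km\le\log T$,
$$\Gamma\le(1+O(1/m))\,\pi\sqrt{2\rho\,\mathsf{err}(\mathsf M,T)}+O\big(m^2\sqrt{\rho\log T}+\log B\big).$$
Rearranging proves the theorem. ∎

### 3.5 Proof of Theorem 7

**Part 1.** Put $\tau_n=\tanh(\mathcal K(n)/2)$. Independently for each item $j$, draw a random sign $\zeta_T$ with mean $\tau_T$. For $n<T$, let $\zeta_n$ be $\zeta_{n+1}$ times an independent sign with mean $\tau_n/\tau_{n+1}$. At age $n$, the item's report is $(2x_j-1)\zeta_n$.

This report has likelihood ratio at most $(1+\tau_n)/(1-\tau_n)=\exp(\mathcal K(n))$. The earlier reports are obtained from it by independent sign flips. Hence the item's whole history has $\mathrm D_\infty\le\mathcal K(n)$, which implies either privacy notion.

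Estimate $x_j$ by $\frac12+\frac{(2x_j-1)\zeta_n}{2\tau_n}$, and output the sum of the current estimates. They are independent and unbiased, with variances $(1-\tau_n^2)/(4\tau_n^2)=1/(4\sinh^2(\mathcal K(n)/2))$.

**Part 2.** Apply Lemma 13 with $B=b$, where $b$ is so large that $\beta m/(m-6)\le(1+\beta)/2$. Then $Km=\log T-O_\beta(1)$. By (b) and (d), the number of $k$ with $v_k\le1/b$ is at most
$$\frac{\beta\log T+O(1)}{m-6}\le\frac{1+\beta}2K+O_\beta(1).$$
Every other $k$ has $v_k>1/b$. Part (a) now gives the claim.

**Part 3.** Sufficiency follows from Part 1. For necessity, suppose that each $T$ has a private algorithm $\mathsf M$ with error at most a fixed constant. Let $x$ be uniform, put $e=\mathsf M(x)-Ax$, and now write
$$v_k=\frac1T\sum_{i\in\mathbb Z}\mathbf E\,D_{2^k,i}(e)^2 .$$
By Lemma 10, $\sum_kv_k$ is bounded uniformly in $T$. Pass to a subsequence of horizons along which every $v_k$ converges. The limits are summable, so there is a $k_0$ with the following property: for every $k_1\ge k_0$, some horizon $T\ge24\cdot2^{k_1}$ satisfies
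$$\sum_{k=k_0}^{k_1}v_k\le10^{-3}.\tag{7}$$
Fix such $k_1$ and $T$, and fix $k\in[k_0,k_1]$.

Call a time $1\le j\le T-6\cdot2^k$ *quiet for $y$* if
$$\sum_{|i-j|\le5a}D_{a,i}(y)^2\le\frac a{16}\qquad\text{for all }a\in\{2^{k_0},2^{k_0+1},\dots,2^k\}.$$
There are at least $3T/4$ eligible times. By Markov's inequality and (7), the expected number that are not quiet for $e$ is at most $16\cdot11\cdot10^{-3}T<T/4$. So the expected number of quiet times is at least $T/2$.

Let $x^j$ be $x$ with bit $j$ flipped. Let $W$ be the set of $j$ that are quiet for
$$\mathsf M(x)-Ax^j=e+(2x_j-1)s_j .$$
Quietness of $j$ depends only on times before $j+6\cdot2^k$, and $\mathsf M(x^j)-Ax^j$ has the same law as $e$. Privacy therefore gives
$$T/2\le\exp\big(\varepsilon g(6\cdot2^k)\big)\,\mathbf E|W| .\tag{8}$$

Next we bound $|W|$ for every outcome. The squares of the tent in (4) sum to at least $2a/3$. By the triangle inequality, every $j\in W$ and every $a\in\{2^{k_0},\dots,2^k\}$ satisfy
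$$\sum_{|i-j|<a}D_{a,i}(e)^2>a/4.\tag{9}$$

Suppose $j,j'\in W$ and $2a\le|j-j'|<4a$ for one of these $a$. The tent of $j'$ vanishes on the window in (9), and that window lies within distance $5a$ of $j'$. Quietness of $j'$ then bounds the sum in (9) by $a/16$, a contradiction. Hence any two elements of $W$ are at distance less than $2^{k_0+1}$ or at least $2^{k+2}$.

Choose a maximal subset of $W$ with pairwise distances at least $2^{k_0+1}$. It has at least $|W|/2^{k_0+2}$ elements, and their windows in (9) with $a=2^k$ are disjoint. It follows that $\mathbf E|W|\le2^{k_0+4-k}Tv_k$. Combining this with (8) and summing over $k$ gives
$$\sum_{k=k_0}^{k_1}2^k\exp\big(-\varepsilon g(6\cdot2^k)\big)\le2^{k_0+5}\sum_{k=k_0}^{k_1}v_k\le2^{k_0}.$$
The right side does not depend on $k_1$. Since $g$ is non-decreasing, the condensation test shows that $\sum_n\exp(-\varepsilon g(n))$ converges. ∎

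### 3.6 Proof of Corollary 8

The last row follows from Theorem 7(1). The lower bounds in the middle row follow from Theorem 7(2). The remaining zCDP claims follow from Theorems 3, 5 and 6 with $\rho=c$ and $\lambda=\mu/2$.

The pure-DP upper bounds are known [1], and they also follow from the binary tree mechanism. At time $t$, release a noisy sum over $(t-2^v,t]$, where $2^v$ is the largest power of two dividing $t$. An item of age $n$ lies in at most $\log_2n+2\le4H_n$ released intervals. For $\mu\le1$, Laplace noise of scale $4H_T^{1-\mu}/c$ therefore suffices. The resulting variance is $O(\log^{3-2\mu}T)$.

For the pure-DP lower bound with $\mu<1$, we use group privacy. Let $q=\lfloor\log T/(4\mathcal K(T))\rfloor$ and $T_1=\lfloor T/(2q)\rfloor$. Given a bit stream of length $T_1$, replace each bit by $q$ copies followed by $q$ zeros, and run $\mathsf M$. Average its outputs over each run of inserted zeros and divide by $q$.

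The new algorithm has error $O(\mathsf{err}(\mathsf M,T)/q^2)$. For large $T$, its total privacy loss is at most $q\mathcal K(T)\le\frac12\log T_1$. Theorem 7(2) gives $\mathsf{err}(\mathsf M,T)=\Omega(q^2\log T)=\Omega(\log^{3-2\mu}T)$. ∎

## 4 Detailed Comparison with Prior Work

### 4.1 Comparison with the square root of the counting matrix

A rescaled factorization $L=cA^{1/2}$, $R=A^{1/2}/c$ respects $g$ only if $|c|\ge1$, because $g(1)=1$. Its mean-squared error is therefore $\Omega(\log(T)/\rho)$, however fast privacy expires.

For $g(n)=H_n^\lambda$, taking the square root of $M_f$ instead lowers the error to:

- $O(\log^{2-2\lambda}(T)/\rho)$ when $1/2<\lambda<1$;
- $O(\log\log(T)/\rho)$ when $\lambda=1$;
- $O(1/\rho)$ when $\lambda>1$.

By Theorems 2 and 3, Gaussian factorization mechanisms can have bounded error exactly when $\sum_n\log(n)/(ng(n)^2)$ converges.

### 4.2 Comparison with Andersson et al.

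For loss $O(\varepsilon H_n^\lambda)$, the algorithm of [1] adds Laplace noise of scale $(1+k)^{1-\lambda}/\varepsilon$ at dyadic level $k$. Its variance has order $\log^{3-2\lambda}T$ when $\lambda<3/2$, and it is bounded only when $\lambda>3/2$.

Corollary 8 shows that this order is optimal for $0<\lambda<1$. On bit streams it is not optimal for $1<\lambda\le3/2$. A loss of $(1+\eta)H_n$ already permits bounded error, while a loss of $(1-\eta)H_n$ forces error $\Omega(\log T)$. Their algorithm also accepts inputs in $[0,1]$, as Algorithm 1 does, whereas Theorem 7(1) is specific to bits.

## References

1. J. D. Andersson, M. Henzinger, R. Pagh, T. A. Steiner, J. Upadhyay. Continual counting with gradual privacy expiration. NeurIPS 2024. arXiv:2406.03802.
2. A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.
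3. J. Bolot, N. Fawaz, S. Muthukrishnan, A. Nikolov, N. Taft. Private decayed predicate sums on streams. ICDT 2013.
4. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
5. T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM Trans. Inf. Syst. Secur., 2011.
6. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
7. A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
8. H. Fichtenberger, M. Henzinger, J. Upadhyay. Constant matters: fine-grained complexity of differentially private continual observation. arXiv:2202.11205.
9. M. Henzinger, N. Kalinin, J. Upadhyay. Normalized square root: sharper matrix factorization bounds for differentially private continual counting. Preprint, 2025.
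10. M. Henzinger, J. Upadhyay. Improved differentially private continual observation using group algebra. SODA 2025. arXiv:2412.02840.
11. M. Henzinger, J. Upadhyay, S. Upadhyay. Almost tight error bounds on differentially private continual counting. SODA 2023. arXiv:2211.05006.
12. M. Henzinger, J. Upadhyay, S. Upadhyay. A unifying framework for differentially private sums under continual observation. SODA 2024. arXiv:2307.08970.
13. B. Jacobsen, K. Fawaz. Private continual counting of unbounded streams. arXiv:2506.15018.
14. F. Koufogiannis, S. Han, G. J. Pappas. Gradual release of sensitive data under differential privacy. J. Privacy and Confidentiality, 2016.
15. S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Math., 1970.
16. D. J. Thouless. Long-range order in one-dimensional Ising systems. Phys. Rev., 1969.
17. X. Xiao, Y. Tao, M. Chen. Optimal random perturbation at multiple privacy levels. VLDB 2009.
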